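# Dimension and Smooth Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lutz proved a correspondence principle for sets of base-$m$ expansions that are saturated with respect to digit frequencies: their finite-state dimension and strong dimension equal their Hausdorff and packing dimension. We ask whether the principle survives when the defining conditions may also involve the averages $\frac1n\sum_{i<n}f(m^ix)$ of periodic functions $f$.

One $C^\infty$ function is enough to destroy it. For all $0\le s\le t<1$, we construct such a function $f$ and a set, saturated with respect to the frequency of one digit and the average of $f$, whose Hausdorff and packing dimensions are $s$ and whose finite-state dimensions are $t$. The lower bound $t$ holds even against on-line multitape Turing machines running in linear time.

The example is optimal in four respects. First, $f$ can be taken from any non-quasianalytic Denjoy–Carleman class, whereas the principle holds for finitely many string frequencies together with finitely many functions from a quasianalytic class. Second, the principle holds for any single continuous observable. Third, for Hölder observables, $t=1$ forces $s=1$. Fourth, time $O(n\tau(n))$ restores the principle for all continuous observables, for every computable, nondecreasing, unbounded $\tau$.

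## 1 Introduction

Besicovitch [3] and Eggleston [10] discovered that the Hausdorff dimension of a set of numbers with prescribed digit frequencies is an entropy. Their theorems were later extended to *saturated* sets, in which membership depends only on the limit points of the frequencies. Multifractal analysis then showed that digit frequencies play no special role. Similar formulas hold for the averages
$$\frac1n\sum_{i<n}\Phi(\sigma^iS),$$
where $\sigma$ is the shift and $\Phi$ is a finite tuple of continuous functions, or *observables*. See Barreira, Saussol, and Schmeling [2], Olsen [17], and Pfister and Sullivan [18].

Lutz [16] characterized Hausdorff dimension by gambling, and Athreya, Hitchcock, Lutz, and Mayordomo [1] did the same for packing dimension. Allowing only finite-state gamblers gives the finite-state dimension of Dai, Lathrop, Lutz, and Mayordomo [7] and its strong counterpart [1]. In 2007, Gu and Lutz [13] proved that
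$$\dim_{\rm FS}(X)=\dim_{\rm H}(X)\quad\text{and}\quad{\rm Dim}_{\rm FS}(X)=\dim_{\rm P}(X)\tag{1.1}$$
whenever $X$ is saturated with respect to digit frequencies. They remarked that multifractal methods give no evident access to finite-state dimension. It is therefore natural to ask whether (1.1) holds in the generality of the multifractal theory.

Two earlier results bear on this question. The set of rational numbers has finite-state dimension 1 [7], so (1.1) fails if the frequencies of infinitely many strings may be prescribed at once. For two Lipschitz observables, Wolf [20] showed that the maximum entropy can be a discontinuous function of the prescribed averages. We will see that such a discontinuity is necessary for (1.1) to fail. A counterexample must also defeat every gambler using only sequences from the side of the discontinuity where the entropy is low.

In this paper we construct such counterexamples by adding one smooth function to the frequency of one digit. For any $0\le s\le t<1$, we obtain a saturated set with
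$$\dim_{\rm H}(X)=\dim_{\rm P}(X)=s,\qquad\dim_{\rm lin}(X)=\dim_{\rm FS}(X)={\rm Dim}_{\rm FS}(X)=t.$$
Here $\dim_{\rm lin}$ is defined by on-line Turing machines that run in linear time, with any number of tapes and heads. These machines can simulate pushdown gamblers [8] and adaptive multi-head gamblers with one-way heads [6].

We also find exactly how smooth the added function can be. Consider the periodic functions satisfying $\|f^{(j)}\|_\infty\le C^{j+1}M_j$ for a given log-convex sequence $M$. We prove that (1.1) holds for all finite tuples of string frequencies and such functions if and only if
$$\sum_{j\ge1}\frac{M_{j-1}}{M_j}=\infty.\tag{1.2}$$
This is the Denjoy–Carleman condition for quasianalyticity. Thus finitely many Weyl sums, or other real-analytic periodic averages, may be added to the theorem of Gu and Lutz. A single function from a Gevrey class of order greater than 1 can make it false.

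The lower bound uses two known ideas. One is the count of local machine configurations, as in Hennie [14]. The other is the repeated thinning of a set of concatenated blocks by a large deviation estimate, which Downarowicz and Serafin [9] used for a different purpose. The positive result under (1.2) builds on Gao and Shen [12]. They proved that maximizing measures of a real-analytic function over an analytic expanding circle map have entropy zero, unless the function is cohomologous to a constant. We adapt their approach to quasianalytic functions and to maximization under frequency constraints.

Sections 2 and 3 fix notation and define the gamblers and dimensions. Section 4 presents the example. Section 5 gives the positive results that show it is optimal. The longer proofs are in the appendices.

## 2 Preliminaries

Fix $m\ge2$. Let $\Sigma_m=\{0,\dots,m-1\}$ and $\mathbf C_m=\Sigma_m^\infty$, and let $\sigma$ be the left shift. The empty string is $\lambda$. For $S\in\mathbf C_m$, let $x(S)=\sum_{i\ge0}S[i]m^{-i-1}$, and let $\pi_1(S,n)$ be the frequency of the digit 1 in $S[0..n-1]$. The indicator of the set $[w]$ of sequences beginning with $w$ is $\mathbf 1_w$.

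Let $\mathcal M$ be the compact convex set of $\sigma$-invariant probability measures on $\mathbf C_m$, with the weak topology. Let $h(\nu)\in[0,1]$ be the entropy of $\nu\in\mathcal M$ to base $m$. The function $h$ is affine and upper semicontinuous, and it equals 1 only at the uniform measure. The set $V(S)$ of limit points of the empirical measures $\frac1n\sum_{i<n}\delta_{\sigma^iS}$ is a nonempty compact connected subset of $\mathcal M$.

A *subshift* is a nonempty closed set $Y$ with $\sigma Y\subseteq Y$. Its *entropy* is $\lim\frac1n\log_mN_n$, where $N_n$ counts the length-$n$ prefixes of its elements. This bounds $h$ from above on the compact set $\mathcal M(Y)=\{\nu\in\mathcal M\mid\nu(Y)=1\}$. If a shift of $S$ lies in $Y$, then $V(S)\subseteq\mathcal M(Y)$. See [19] for background. For a nonempty set $W$ of strings of equal length, $\langle W\rangle$ is the subshift of all shifts of infinite concatenations of strings in $W$.

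An *observable* is a continuous function $\varphi:\mathbf C_m\to\mathbb R$. It is *Hölder* if its oscillation on $[w]$ is uniformly exponentially small in $|w|$. We identify a continuous 1-periodic function $f$ with the observable $S\mapsto f(x(S))$. For a finite tuple $\Phi$ of observables, write $\Phi(\nu)=\int\Phi\,d\nu$. Then
$$\Pi_\Phi(S)=\{\Phi(\nu)\mid\nu\in V(S)\}$$
is the set of limit points of the averages of $\Phi$ along $S$.

**Definition.** A set $X\subseteq\mathbf C_m$ is *$\Phi$-saturated* if $S\in X$ and $\Pi_\Phi(S')=\Pi_\Phi(S)$ imply $S'\in X$.

The saturated sets of [13] are those for $\Phi=(\mathbf 1_0,\dots,\mathbf 1_{m-1})$.

**Definition.** A *weight sequence* is a positive sequence $M=(M_j)_{j\ge0}$ with $M_0=1$ and $M_j^2\le M_{j-1}M_{j+1}$. The class $C\{M\}$ consists of the smooth 1-periodic functions $f:\mathbb R\to\mathbb R$ such that $\|f^{(j)}\|_\infty\le C^{j+1}M_j$ for some $C$ and all $j$. We call $M$ *quasianalytic* if (1.2) holds.

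**Theorem 2.1.** (Denjoy and Carleman; see [15, §1.3]). *Let $M$ be quasianalytic. Let $D$ be smooth on an interval, with $|D^{(j)}|\le C^{j+1}M_j$ there for all $j$. If $D$ and all its derivatives vanish at one point, then $D$ vanishes on the interval.*

## 3 Gamblers and Dimensions

**Definition.** A *gambler* $G$ assigns to each string $w$ a probability measure $G(w)$ on $\Sigma_m$, its bet on the next digit. Its *loss* is
$$L_G(w)=-\sum_{i<|w|}\log_mG(w[0..i-1])(w[i]).$$
We write $\underline L_G(S)$ and $\overline L_G(S)$ for the lower and upper limits of $L_G(S[0..n-1])/n$.

The $s$-gale of $G$ is $m^{s|w|-L_G(w)}$. Hence the gale characterizations [16, 1] take the form
$$\dim_{\rm H}(X)=\inf_G\sup_{S\in X}\underline L_G(S),\qquad\dim_{\rm P}(X)=\inf_G\sup_{S\in X}\overline L_G(S),$$
with $\sup\varnothing=0$. A gambler is *finite-state* if its bets are rational and depend only on the state of a deterministic finite automaton reading $w$. Restricting the two infima to these gamblers gives $\dim_{\rm FS}(X)$ and ${\rm Dim}_{\rm FS}(X)$.

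**Definition.** A *Turing gambler* is a deterministic machine with finitely many work tapes, each of finite dimension and each with finitely many heads. It operates in rounds. In each round it computes for finitely many steps, writes a rational bet on a write-only output tape, and then reads the next digit. Let $T_G(w)$ be the total number of steps in the rounds that read $w$. The gambler runs in *linear time* if $T_G(w)=O(|w|)$. Restricting the first infimum above to linear-time Turing gamblers gives $\dim_{\rm lin}(X)$.

Only the total time is restricted, so an individual round may be long. Clearly
$$\dim_{\rm H}(X)\le\dim_{\rm lin}(X)\le\dim_{\rm FS}(X)\le{\rm Dim}_{\rm FS}(X).$$

All our upper bounds come from the next lemma. It is a form of universal coding [22, 11], combined with a compactness argument like that of [13].

**Lemma 3.1.**

1. *Let $K\subseteq\mathcal M$ be compact, and let $\rho:K\to\mathbb R$ be continuous with $\rho>h$ on $K$. There is a finite-state gambler $G$ such that, for every $S$, we have $\underline L_G(S)\le\rho(\nu)$ for all $\nu\in V(S)\cap K$, and $\overline L_G(S)\le\max_{V(S)}\rho$ if $V(S)\subseteq K$.*
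2. *Let $\tau:\mathbb N\to\mathbb Z^+$ be computable, nondecreasing, and unbounded. There is a Turing gambler $G$ with $T_G(w)=O(|w|\tau(|w|))$ such that $\underline L_G(S)\le\inf_{V(S)}h$ and $\overline L_G(S)\le\sup_{V(S)}h$ for every $S$.*

We also use the following known result. The Hausdorff part is in [5, 18] and the packing part is in [21].

**Theorem 3.2.** *If $K\subseteq\mathcal M$ is nonempty, compact, and connected, then $\{S\mid V(S)=K\}$ has Hausdorff dimension $\inf_Kh$ and packing dimension $\sup_Kh$.*

## 4 One Frequency and One Smooth Average

The following is our main theorem.

**Theorem 4.1.** *Let $M$ be a weight sequence that is not quasianalytic, and let $0\le s\le t<1$. There are $f\in C\{M\}$ and a $(\mathbf 1_1,f)$-saturated set $X\subseteq\mathbf C_m$ such that*
$$\dim_{\rm H}(X)=\dim_{\rm P}(X)=s\quad\text{and}\quad\dim_{\rm lin}(X)=\dim_{\rm FS}(X)={\rm Dim}_{\rm FS}(X)=t.$$

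The construction has two steps. The first removes all the entropy from a set of sequences while keeping it almost as hard for a given machine. The machine can reduce its loss appreciably only by spending time.

**Lemma 4.2.** *Let $G$ be a Turing gambler and let $\eta>0$. Let $W\subseteq\Sigma_m^{n_0}$ be nonempty, with $n_0\ge1$, and write $|W|=m^{an_0}$. There are a subshift $Y\subseteq\langle W\rangle$ of entropy 0 and a sequence $S$ with $V(S)\subseteq\mathcal M(Y)$ such that*
$$L_G(S[0..n-1])+\eta\,T_G(S[0..n-1])\ge\Big(a-\frac2{n_0}\Big)n-o(n).$$

In particular, no linear-time Turing gambler is universal, even for sequences of finite-state strong dimension 0.

**Corollary 4.3.** *For every linear-time Turing gambler $G$ and every $\epsilon>0$, there is $S$ with ${\rm Dim}_{\rm FS}(\{S\})=0$ and $\underline L_G(S)\ge1-\epsilon$.*

*Proof.* Take $W=\Sigma_m^{n_0}$ with $n_0$ large and $\eta$ small. Then apply Lemma 3.1(1) with $K=\mathcal M(Y)$ and $\rho$ an arbitrarily small positive constant. □

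Lemma 4.2 gives a different subshift for each machine. A saturated set that contains the hard sequences must also contain every other sequence with the same averages, and this could raise its Hausdorff dimension. The second step prevents that by making two observables single out infinitely many subshifts at once.

**Lemma 4.4.** *Let $M$ be a weight sequence that is not quasianalytic. Let $Y_1,Y_2,\dots$ be subshifts such that the closure $E$ of their union contains no eventually constant sequence. Suppose that there are numbers $p_1>p_2>\cdots$ and $C$ such that*
$$|\pi_1(S,n)-p_k|\le C/n\quad\text{for all }k,\ S\in Y_k,\ n\ge1.\tag{4.1}$$
*Then there are $f\in C\{M\}$ and real numbers $y_1,y_2,\dots$ such that, for all $k$ and all $\nu\in\mathcal M$,*
$$\Big(\nu[1],\int f\,d\nu\Big)=(p_k,y_k)\iff\nu(Y_k)=1.$$

For $s=0$, the set in Theorem 4.1 can be taken to consist of the sequences whose two averages converge to one of the points $(p_k,y_k)$.

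## 5 Saturated Sets and the Correspondence Principle

We now show that Theorem 4.1 is optimal. For a finite tuple $\Phi$ of observables, let $R_\Phi=\{\Phi(\nu)\mid\nu\in\mathcal M\}$ and
$$h_\Phi(\alpha)=\max\{h(\nu)\mid\Phi(\nu)=\alpha\}\qquad(\alpha\in R_\Phi).$$
This function is concave and upper semicontinuous. For $X\subseteq\mathbf C_m$, let
$$H_\Phi(X)=\sup_{S\in X}\ \inf_{\alpha\in\Pi_\Phi(S)}h_\Phi(\alpha),\qquad P_\Phi(X)=\sup_{S\in X}\ \sup_{\alpha\in\Pi_\Phi(S)}h_\Phi(\alpha).$$

We begin with the time bound. The formulas in the next theorem are the maximum entropy principle of multifractal analysis (compare [17]). We include the short derivation to show how little time is needed to attain them.

**Theorem 5.1.** *Let $\tau$ be as in Lemma 3.1(2). There is a Turing gambler $G$, running in time $O(n\tau(n))$, such that for every $\Phi$ and every $\Phi$-saturated $X$,*
$$\sup_{S\in X}\underline L_G(S)=\dim_{\rm H}(X)=H_\Phi(X),\qquad\sup_{S\in X}\overline L_G(S)=\dim_{\rm P}(X)=P_\Phi(X).$$

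*Proof.* Take $G$ from Lemma 3.1(2). Since $h(\nu)\le h_\Phi(\Phi(\nu))$, the two suprema are at most $H_\Phi(X)$ and $P_\Phi(X)$. By definition they are at least $\dim_{\rm H}(X)$ and $\dim_{\rm P}(X)$.

For the remaining inequalities, fix $S\in X$. Let $c$ be the infimum of $h_\Phi$ on $\Pi_\Phi(S)$, and let
$$K=\{\nu\in\mathcal M\mid\Phi(\nu)\in\Pi_\Phi(S),\ h(\nu)\ge c\}.$$
This compact set maps onto the connected set $\Pi_\Phi(S)$ with convex fibers, so it is connected. By saturation, $X$ contains every $S'$ with $V(S')=K$. Theorem 3.2 gives $\dim_{\rm H}(X)\ge c$ and $\dim_{\rm P}(X)\ge\sup_{\Pi_\Phi(S)}h_\Phi$. □

**Definition.** $\Phi$ *satisfies the correspondence principle* if (1.1) holds for every $\Phi$-saturated set $X$.

**Theorem 5.2.** *If $h_\Phi$ is continuous on $R_\Phi$, then $\Phi$ satisfies the correspondence principle.*

*Proof.* Apply Lemma 3.1(1) with $K=\mathcal M$ and $\rho(\nu)=h_\Phi(\Phi(\nu))+\epsilon$. This gives $\dim_{\rm FS}(X)\le H_\Phi(X)+\epsilon$ and ${\rm Dim}_{\rm FS}(X)\le P_\Phi(X)+\epsilon$. Now use Theorem 5.1. □

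An upper semicontinuous concave function on a compact interval is continuous. Hence Theorem 4.1 needs both of its observables.

**Corollary 5.3.** *Every single observable satisfies the correspondence principle.*

To treat smoothness we need a rigidity theorem. For analytic $f$, and without the frequency constraints, it is due to Gao and Shen [12].

**Theorem 5.4.** *Let $M$ be quasianalytic, let $f\in C\{M\}$, and let $r\ge1$. Suppose that $\mu\in\mathcal M$ has positive entropy and maximizes $\int f\,d\nu$ among the $\nu\in\mathcal M$ with $\nu[w]=\mu[w]$ for all $w\in\Sigma_m^r$. Then $\int f\,d\nu$ has the same value for all $\nu\in\mathcal M$.*

**Theorem 5.5.** *Let $M$ be quasianalytic. Every finite tuple of indicators $\mathbf 1_w$ and functions in $C\{M\}$ satisfies the correspondence principle.*

Together with Theorem 4.1, this gives the exact threshold.

**Corollary 5.6.** *For a weight sequence $M$, the following are equivalent.*

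1. *$M$ is quasianalytic.*
2. *Every finite tuple of indicators $\mathbf 1_w$ and functions in $C\{M\}$ satisfies the correspondence principle.*
3. *Every pair $(\mathbf 1_1,f)$ with $f\in C\{M\}$ satisfies the correspondence principle.*

For example, these statements hold if $M_j/M_{j-1}=j\log(j+1)$ and fail if $M_j/M_{j-1}=j\log^2(j+1)$.

Finally, the restriction $t<1$ in Theorem 4.1 is necessary unless $s=1$.

**Theorem 5.7.** *Let $\Phi$ be a finite tuple of Hölder observables, and let $X$ be $\Phi$-saturated. If $\dim_{\rm H}(X)<1$, then $\dim_{\rm FS}(X)<1$. If $\dim_{\rm P}(X)<1$, then ${\rm Dim}_{\rm FS}(X)<1$.*

**Corollary 5.8.** *Let $X$ range over the sets that are saturated for some finite tuple of Hölder observables. The values of $(\dim_{\rm H}(X),\dim_{\rm FS}(X))$ are exactly $(1,1)$ and the pairs $(s,t)$ with $0\le s\le t<1$.*

## 6 Conclusion

The maximum entropy formulas hold for all continuous observables, but finite-state gamblers cannot always attain them. Among Denjoy–Carleman classes, quasianalyticity is exactly what guarantees that they can. Without it, stacks, extra heads, and extra tapes do not suffice as long as the running time is linear. Our lower bound uses the fact that a head reaches only polynomially many cells in a given time, and we make no claim about random-access machines. We also leave open whether the correspondence principle holds for $(\mathbf 1_1,f)$ with a generic smooth $f$.

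## A Appendix for Section 3

**Proof of Lemma 3.1.** A *rule of order $j$* assigns a bet with positive rational entries to each context in $\Sigma_m^j$. By ignoring older digits, it can also be regarded as a rule of any higher order. List all rules as $q_1,q_2,\dots$, with $q_j$ regarded as having order $j$. Put
$$c_j(S)=-\log_mq_j(S[0..j-1])(S[j]),\qquad h_J(\nu)=\min_{j\le J}\int c_j\,d\nu.$$
The infimum of the expected loss over all rules of order $j$ is the conditional entropy of a digit given the preceding $j$ digits. Hence the continuous functions $h_J$ decrease pointwise to $h$ on $\mathcal M$.

On a block of length $J^2$, let strategy $j\le J$ bet uniformly on the first $j$ digits and then follow $q_j$. Let $Q_J$ be the average of the $J$ resulting probability measures on blocks. Betting by the conditional probabilities of $Q_J$ loses at most $\log_mJ$ more than strategy $j$ on any prefix of the block. It therefore loses at most $j+\log_mJ\le2J$ more than the rule $q_j$.

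(1) Let $G_J$ use $Q_J$ on consecutive blocks. This gambler is finite-state, and for each $j\le J$,
$$L_{G_J}(S[0..n-1])\le\sum_{i<n}c_j(\sigma^iS)+2J\lceil n/J^2\rceil.$$
Along any sequence of lengths for which the empirical measures converge to $\nu$, its loss per digit has upper limit at most $h_J(\nu)+2/J$.

The compact sets $\{\nu\in K\mid h_J(\nu)+2/J\ge\rho(\nu)\}$ decrease and have empty intersection, so one of them is empty. Take $G=G_J$ for that $J$. Both assertions follow, since every sequence of empirical measures has a convergent subsequence.

(2) Let $G$ use $Q_J$ on consecutive blocks, where $J$ now increases by at most 1 between blocks and tends to infinity. For each fixed $j$, the loss on the first $n$ digits is at most $\sum_{i<n}c_j(\sigma^iS)+o(n)$. This gives the two inequalities as in (1).

It remains to schedule the increases. Given a table for $Q_J$, a round takes at most $b_J$ steps, for some computable sequence $b_J$. While using $Q_J$, the machine performs one step per round of a background computation. This computation builds the table for $Q_{J+1}$, finds an $n$ with $\tau(n)\ge b_{J+1}$, and counts to $n$. The machine then switches to $Q_{J+1}$ at the next block boundary. Round $n$ thus takes $O(\tau(n))$ steps. □

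## B Appendix for Section 4

**Proof of Lemma 4.2.** Let $L_w(u)\in[0,\infty]$ and $T_w(u)$ be the loss and the time incurred by $G$ on $u$ after it has read $w$. Define
$$g_w(u)=\max\{0,\ a|u|-L_w(u)-\eta T_w(u)\}.$$
Since $a\le1$ and loss and time are additive,
$$0\le g_w(u)\le|u|,\qquad g_w(uu')\le g_w(u)+g_{wu}(u').\tag{B.1}$$

We first count these functions. If $|u|=n$ and $g_w(u)>0$, then $G$ reads $u$ within $b=\lceil n/\eta\rceil$ steps. Its behavior during the next $b$ steps, on every input, is determined by the following data:

- its state;
- the contents of the cells within distance $b$ of each head;
- for each pair of heads on a common tape, whether they are within distance $2b$, and if so their relative position.

These data take polynomially many bits. Hence there is an integer $c$, depending only on $G$ and $\eta$, such that for $n\ge2$ the functions $g_w$, $w\in\Sigma_m^*$, have at most $2^{n^c}$ distinct restrictions to $\Sigma_m^n$.

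We now construct lists $W_0=W,W_1,W_2,\dots$, with repetitions allowed. The strings in $W_i$ have a common length $n_i$, and
$$\frac1{|W_i|}\sum_{u\in W_i}g_w(u)\le(2-2^{-i})\frac{n_i}{n_0}\quad\text{for all }w.\tag{B.2}$$
For $i\ge1$, they are concatenations of at least two strings of $W_{i-1}$, and $|W_i|=n_i^{c+1}$.

For $i=0$, we have $m^{g_w(u)}\le1+|W|m^{-L_w(u)}$ and $\sum_{u\in W}m^{-L_w(u)}\le1$. So the average of $m^{g_w(u)}$ over $W$ is at most 2. By Jensen's inequality, the average of $g_w(u)$ is at most $\log_m2\le1$. This is (B.2).

Given $W_{i-1}$, let $U$ be a concatenation of $r\ge2$ independent uniform samples from it, and put $n_i=rn_{i-1}$. Condition on the samples one at a time. Then (B.1) and (B.2) give
$$\mathrm E\,g_w(U)\le(2-2^{-i+1})\frac{n_i}{n_0}\quad\text{for all }w.$$
Let $W_i$ consist of $n_i^{c+1}$ independent copies of $U$. By Hoeffding's inequality and a union bound over the restrictions of the $g_w$, the probability that (B.2) fails is at most
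$$2^{n_i^c}\exp\big(-2\cdot4^{-i}n_0^{-2}\,n_i^{c+1}\big).$$
This is less than 1 for large $r$. Fix such an $r$ and a list satisfying (B.2).

The subshifts $\langle W_i\rangle$ decrease, and for $i\ge1$ the entropy of $\langle W_i\rangle$ is at most $(c+1)(\log_mn_i)/n_i$. Thus $Y=\bigcap_i\langle W_i\rangle$ is a subshift of entropy 0.

Build $S$ in stages $i=0,1,\dots$. In stage $i$, append $(i+1)n_{i+1}$ strings from $W_i$. When the current prefix is $w$, choose the next string $u$ so that $g_w(u)\le2|u|/n_0$, which (B.2) allows. For each $i$, a shift of $S$ lies in $\langle W_i\rangle$. Hence $V(S)\subseteq\mathcal M(Y)$.

A prefix of length $n$ that ends in stage $i\ge1$ consists of whole chosen strings and a remainder of length at most $n_i\le n/i$. By (B.1),
$$g_\lambda(S[0..n-1])\le2n/n_0+o(n).$$
The required inequality follows from the definition of $g_\lambda$. □

For the next two proofs, $M$ is not quasianalytic. Put $\|f\|_M=\sup_j\|f^{(j)}\|_\infty/M_j$. The smooth periodic functions of finite norm form a Banach space contained in $C\{M\}$.

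**Lemma B.1.** *Let $E\subseteq\mathbf C_m$ be closed and contain no eventually constant sequence. Let $q:\mathbf C_m\to\mathbb R$ depend only on the first $N$ digits. There is a periodic $f$ with $\|f\|_M<\infty$ such that $f(x(S))\ge q(S)$ for all $S$, with equality exactly when $S\in E$.*

*Proof.* We use the standard cutoff functions [15, §1.3]. Given $\delta>0$, choose positive numbers $a_1,a_2,\dots$ with $\sum a_j<\delta$ and $a_j=M_{j-1}/M_j$ for all large $j$. This is possible because (1.2) fails. Let $F\subseteq\mathbb R/\mathbb Z$ be compact. Convolve the indicator of its $\delta$-neighborhood with the uniform distributions on all the intervals $[-a_j,a_j]$.

The resulting function $\chi$ takes values in $[0,1]$, equals 1 on $F$, and vanishes outside the $2\delta$-neighborhood of $F$. Differentiating each of the first $j$ uniform factors once gives $\|\chi^{(j)}\|_\infty\le(a_1\cdots a_j)^{-1}$. Hence $\|\chi\|_M<\infty$.

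Take such functions $\chi_i$ for a sequence $\delta_i\to0$, and take positive $c_i$ with $\sum c_i=1$ and $\sum c_i\|\chi_i\|_M<\infty$. Then $\psi=\sum c_i\chi_i$ has finite norm, takes values in $[0,1]$, and equals 1 exactly on $F$. Its support can be placed in any given neighborhood of $F$.

For $w\in\Sigma_m^N$, the compact set $F_w=x(E\cap[w])$ lies in the interior of the interval $x([w])$. Let $\psi_w$ be a function as above for $F_w$, supported in that interior modulo 1. If $F_w$ is empty, let $\psi_w=0$. Choose $A>\max q$ and put
$$f=A-\sum_{w\in\Sigma_m^N}(A-q(w))\psi_w.$$
For $S\in[w]$, we have $f(x(S))=A-(A-q(w))\psi_w(x(S))\ge q(w)$, with equality exactly when $x(S)\in F_w$. Points of $F_w$ have unique expansions, so this happens exactly when $S\in E$. □

**Proof of Lemma 4.4.** Let $z_k=(p_k+p_{k+1})/2$, choose an integer $N_k>2C/(p_k-p_{k+1})$, and put
$$q_k(S)=\pi_1(S,N_k)-z_k.$$
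By (4.1), $q_k$ is positive on $Y_1\cup\dots\cup Y_k$ and negative on $\bigcup_{l>k}Y_l$. It is locally constant, so it is also negative on the closure of the latter union.

Apply Lemma B.1 to $E$ and $|q_k|$ to obtain $f_k$. Choose $b_k>0$ with $\sum b_k(1+\|f_k\|_M)<\infty$, and define
$$f=\sum_kb_kf_k,\qquad y_l=\sum_kb_k|p_l-z_k|.$$
If $\nu\in\mathcal M$ and $\nu[1]=p_l$, then $\int q_k\,d\nu=p_l-z_k$. Therefore
$$\int f\,d\nu\ \ge\ \sum_kb_k\int|q_k|\,d\nu\ \ge\ y_l.\tag{B.3}$$

Suppose that $\nu(Y_l)=1$. Then $\nu[1]=p_l$ by (4.1). Both inequalities in (B.3) are equalities, because $Y_l\subseteq E$ and each $q_k$ has constant sign on $Y_l$.

Conversely, suppose that $\nu[1]=p_l$ and $\int f\,d\nu=y_l$. The first equality in (B.3) forces $\nu(E)=1$. The second forces $q_l\ge0$ almost everywhere and, if $l>1$, also $q_{l-1}\le0$ almost everywhere. Now
$$E=(Y_1\cup\dots\cup Y_{l-1})\ \cup\ Y_l\ \cup\ \overline{\textstyle\bigcup_{k>l}Y_k}.$$
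We have $q_{l-1}>0$ on the first part and $q_l<0$ on the last. Hence $\nu(Y_l)=1$. □

**Proof of Theorem 4.1.** Classify the strings of length $\ell$ that begin with $01$ by their number of 1s. Let $B$ be a largest class, and let $j$ be the number of 1s in its members. Since $|B|\ge m^{\ell-2}/\ell$, we can fix $\ell$ so that
$$\kappa=\frac{\log_m|B|}{\ell}>t.$$
In particular $|B|\ge2$, so $j<\ell-1$. Choose $v_0\in B$, and choose a string $v$ of length $\ell$ that begins with $01$ and has $j+1$ ones.

Let $\theta=t/\kappa$. Call an index $i\ge1$ *free* if $\lfloor i\theta\rfloor>\lfloor(i-1)\theta\rfloor$. Put $B_i=B$ for free $i$ and $B_i=\{v_0\}$ otherwise. For $k\ge1$, define
$$W^{(k)}=B_1B_2\cdots B_k\,v,\qquad a_k=\frac{\kappa\lfloor k\theta\rfloor}{k+1},\qquad p_k=\frac j\ell+\frac1{(k+1)\ell}.$$
The strings in $W^{(k)}$ have length $(k+1)\ell$, there are $m^{a_k(k+1)\ell}$ of them, and $a_k\to t$.

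List the linear-time Turing gamblers as $G_1,G_2,\dots$, each appearing infinitely often. Apply Lemma 4.2 to $G_k$ and $W^{(k)}$ with $\eta=1/k$, obtaining $Y_k$ and $S_k$. Let $E$ be the closure of $\bigcup_kY_k$.

We check the hypotheses of Lemma 4.4. Every $\ell+1$ consecutive digits of a sequence in $E$ contain $01$, so no such sequence is eventually constant. In a concatenation of strings from $W^{(k)}$, the first $b$ blocks of length $\ell$ contain $jb+\lfloor b/(k+1)\rfloor$ ones. This is within 1 of $p_kb\ell$. Allowing for partial blocks and shifts gives (4.1) with $C=2\ell+2$.

Let $f$ and $y_k$ be given by Lemma 4.4, and let $\Phi=(\mathbf 1_1,f)$. By continuity, there is $p\in[1/m,1]$ with
$$-p\log_mp-(1-p)\log_m\frac{1-p}{m-1}=s.$$
Define the $\Phi$-saturated set $X=X_0\cup X_1$, where
$$X_0=\{S\mid\Pi_\Phi(S)=\{(p_k,y_k)\}\text{ for some }k\},\qquad X_1=\{S\mid\lim_n\pi_1(S,n)=p\}.$$
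By Lemma 4.4, $S\in X_0$ if and only if $V(S)\subseteq\mathcal M(Y_k)$ for some $k$. In particular, every $S_k$ belongs to $X_0$.

*The classical dimensions.* We have $h=0$ on $V(S)$ for $S\in X_0$. Every $\nu\in\mathcal M$ with $\nu[1]=p$ has $h(\nu)\le s$, since $h(\nu)$ is at most the entropy of one digit. Lemma 3.1(2) gives $\dim_{\rm P}(X)\le s$. The sequences in which 1 has frequency $p$ and the other digits have equal frequencies form a subset of $X_1$ of Hausdorff dimension $s$, by Eggleston's theorem [10]. Thus $\dim_{\rm H}(X)=\dim_{\rm P}(X)=s$.

*The lower bound.* Let $G$ be a Turing gambler with $T_G(w)\le c|w|$ for all $w$. For the infinitely many $k$ with $G_k=G$, Lemma 4.2 gives
$$\underline L_G(S_k)\ge a_k-\frac2{(k+1)\ell}-\frac ck.$$
The right side tends to $t$. Hence $\dim_{\rm lin}(X)\ge\dim_{\rm lin}(X_0)\ge t$.

*The upper bound.* We claim that $E$ has entropy at most $t$. Consider $N$ consecutive blocks in a concatenation of strings from some $W^{(k)}$. Their *pattern* records which positions are free, which are fixed to $v_0$, and which are fixed to $v$.

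The values $k<N$ contribute at most $N^2$ patterns, since $k$ and the starting position determine the pattern. For $k\ge N$, a pattern has at most one $v$, and the rest consists of at most two runs of consecutive indices. The sequence $\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$ has at most $n+1$ distinct substrings of length $n$. So these values of $k$ contribute at most $(N+1)^3$ patterns in total.

Each pattern has at most $\theta N+1$ free positions, because every run except possibly the first starts at index 1. There are therefore at most $2(N+1)^3|B|^{\theta N+1}$ possible strings of $N$ blocks. Since $|B|^\theta=m^{t\ell}$, the claim follows.

Thus $h\le t$ on the compact set $K=\mathcal M(E)\cup\{\nu\in\mathcal M\mid\nu[1]=p\}$, and $V(S)\subseteq K$ for all $S\in X$. Lemma 3.1(1), with $\rho=t+\epsilon$ for arbitrary $\epsilon>0$, gives ${\rm Dim}_{\rm FS}(X)\le t$. □

## C Appendix for Section 5

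We need a version of the Mañé–Conze–Guivarc'h lemma of ergodic optimization (see [4]). We include a proof because our subshifts need not be transitive.

**Lemma C.1.** *Let $Z$ be a subshift consisting of all sequences whose substrings of length $r$ belong to a given set. Let $\varphi$ be a Hölder observable with $\int\varphi\,d\nu\le0$ for all $\nu\in\mathcal M(Z)$. There is a continuous $u:Z\to\mathbb R$ with $\varphi+u\le u\circ\sigma$ on $Z$.*

*Proof.* Suppose that $S\in Z$ has the same string of length $r$ at positions $a<b$. The periodic sequence $S[a..b-1]^\infty$ agrees with $\sigma^aS$ in its first $b-a+r$ digits, so it lies in $Z$. The sum of $\varphi$ over its period is at most 0. By the Hölder condition, $\sum_{a\le i<b}\varphi(\sigma^iS)\le C_0$, where $C_0$ depends only on $\varphi$.

Given $n$, start at position 0, jump to the last position at most $n$ that carries the same string of length $r$, take one step if $n$ has not been reached, and repeat. This splits $[0,n)$ into at most $m^r$ intervals of the kind just considered and at most $m^r$ single steps. So the sums $\sum_{i<n}\varphi(\sigma^iS)$ are uniformly bounded above on $Z$.

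Define
$$u(S)=\sup\Big\{\sum_{i<|w|}\varphi(\sigma^i(wS))\ \Big|\ w\in\Sigma_m^*,\ wS\in Z\Big\}.$$
This is finite, and $u(\sigma S)\ge u(S)+\varphi(S)$. If $S,S'\in Z$ share their first $n\ge r$ digits, then the same strings $w$ are allowed for both. The corresponding sums differ by an amount exponentially small in $n$, uniformly in $w$. Hence $u$ is continuous. □

**Proof of Theorem 5.4.** We first remove the constraints. The vectors $(\nu[w])_{w\in\Sigma_m^r}$, for $\nu\in\mathcal M$, form a polytope $P$. It consists of the probability vectors whose marginals on the first and on the last $r-1$ digits agree. Let $p$ be the vector of $\mu$. Let $Z$ consist of the sequences in which every substring $w$ of length $r$ has $p_w>0$.

The vectors of measures in $\mathcal M(Z)$ form the face $P_Z$ of $P$ on which the coordinates that vanish at $p$ also vanish. The point $p$ lies in the relative interior of $P_Z$. The maximum of $\int f\,d\nu$ over measures with a given vector is a concave function on $P_Z$, so it has a supporting affine function at $p$. Thus there is an observable $g$, depending only on the first $r$ digits, such that $\varphi=f-g$ satisfies $\int\varphi\,d\nu\le0$ on $\mathcal M(Z)$, with equality at $\mu$.

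Almost every ergodic component of $\mu$ lies in $\mathcal M(Z)$ and also gives equality. Some such component has positive entropy, and we replace $\mu$ by it. Let $u$ be given by Lemma C.1. The continuous nonnegative function $u\circ\sigma-u-\varphi$ has integral 0, so it vanishes on the support of $\mu$.

Next we compare different pasts of a sequence. Write the two-sided extension of $\mu$ as a measure on pairs $(\omega,S)$, where $\omega_n$ is the digit $n$ places before $S$. Let $\Gamma$ be its support, and let $\Gamma_\omega=\{S\mid(\omega,S)\in\Gamma\}$. Put $a_n(\omega)=\sum_{i=1}^n\omega_im^{i-1}$, and for $x\in\mathbb R$ define
$$F_\omega(x)=\sum_{n\ge1}\left[f\Big(\frac{x+a_n(\omega)}{m^n}\Big)-f\Big(\frac{a_n(\omega)}{m^n}\Big)\right].$$
This function is smooth, and $\|F_\omega^{(j)}\|_\infty\le\|f^{(j)}\|_\infty$ for $j\ge1$.

Let $S\in\Gamma_\omega$, and let $S'\in Z$ have the same first $r$ digits as $S$. For each $n$, the sequence $\omega_n\cdots\omega_1S$ is in the support of $\mu$, and $\omega_n\cdots\omega_1S'$ is in $Z$. Therefore
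$$u(S')\ge u(\omega_n\cdots\omega_1S')+\sum_{i=1}^n\varphi(\omega_i\cdots\omega_1S'),$$
and the same relation holds with equality for $S$. Subtract the two relations and let $n\to\infty$. The terms involving $g$ cancel, and $u$ is uniformly continuous, so
$$u(S')-u(S)\ge F_\omega(x(S'))-F_\omega(x(S)).\tag{C.1}$$
If $S'\in\Gamma_\omega$ as well, then exchanging $S$ and $S'$ shows that equality holds.

By the ergodic theorem, the conditional probability of $S[0..n-1]$ given $\omega$ is almost surely $m^{-nh(\mu)+o(n)}$. So the conditional law of $S$ given $\omega$ almost surely has no atoms. A subset of $\mathbb R$ has only countably many points that are isolated from the right. Hence, almost surely, $x(S)$ is irrational and is a limit of strictly larger points of $x(\Gamma_\omega)$.

The conditional entropy of $\omega_1$ given $S$ is $h(\mu)>0$. So two pasts drawn independently given $S$ differ with positive probability. We can therefore fix $\omega\ne\omega'$ and $S\in\Gamma_\omega\cap\Gamma_{\omega'}$ such that $x_0=x(S)$ is irrational and is approached from the right by both $x(\Gamma_\omega)$ and $x(\Gamma_{\omega'})$.

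Let
$$D(x)=\big(F_\omega(x)-F_\omega(x_0)\big)-\big(F_{\omega'}(x)-F_{\omega'}(x_0)\big).$$
Points near $x_0$ share its first $r$ digits. By (C.1) and its equality case, near $x_0$ we have $D\ge0$ on $x(\Gamma_\omega)$ and $D\le0$ on $x(\Gamma_{\omega'})$. By the intermediate value theorem, the zeros of $D$ accumulate at $x_0$. Hence all derivatives of $D$ vanish there. Theorem 2.1, applied on arbitrarily long bounded intervals, gives $D=0$ on $\mathbb R$. Thus the derivatives of $F_\omega$ and $F_{\omega'}$ coincide.

Finally we compare Fourier coefficients. Write $e(x)=e^{2\pi ix}$. The series
$$\frac{d}{dx}F_\omega(x)=\sum_{n\ge1}\sum_{q\ne0}\frac{2\pi iq}{m^n}\,\hat f(q)\,e\Big(\frac{qa_n(\omega)}{m^n}\Big)\,e\Big(\frac{qx}{m^n}\Big)$$
converges absolutely, so its sum determines the total coefficient at each frequency. Let $m\nmid k$ and $b\ge1$. The frequency $k/m^b$ arises exactly from the terms with $n\ge b$ and $q=km^{n-b}$. Since $a_n(\omega)\equiv a_b(\omega)\pmod{m^b}$, its coefficient is
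$$\frac{2\pi ik}{m^b}\,e\Big(\frac{ka_b(\omega)}{m^b}\Big)\gamma_k,\qquad\text{where }\gamma_k=\sum_{j\ge0}\hat f(km^j).$$

Suppose that $\gamma_k\ne0$. Then $m^b$ divides $k(a_b(\omega)-a_b(\omega'))$ for every $b$. For any fixed $n$, it follows that $m^n$ divides $a_b(\omega)-a_b(\omega')$ when $b$ is large. Hence $a_n(\omega)=a_n(\omega')$ for all $n$, contradicting $\omega\ne\omega'$.

So every $\gamma_k$ is 0. For $\nu\in\mathcal M$, the integral of $e(km^jx(S))$ does not depend on $j$. Therefore
$$\int f\,d\nu=\hat f(0)+\sum_{m\nmid k}\gamma_k\int e(kx(S))\,d\nu(S)=\hat f(0).\qquad\square$$

**Proof of Theorem 5.5.** Let $\Phi$ be the given tuple, and let $r\ge1$ bound the lengths of its strings. Among its functions from $C\{M\}$, choose a maximal subfamily $f_1,\dots,f_d$, possibly empty, of which no nontrivial linear combination has constant integral on $\mathcal M$. Let
$$\Psi=\big((\mathbf 1_w)_{w\in\Sigma_m^r},f_1,\dots,f_d\big).$$
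Then $\Phi(\nu)$ is an affine function of $\Psi(\nu)$, so every $\Phi$-saturated set is $\Psi$-saturated. By Theorem 5.2, it suffices to show that $h_\Psi$ is lower semicontinuous.

Let $\alpha=(p,y)\in R_\Psi\subseteq P\times\mathbb R^d$, where $P$ is the polytope from the preceding proof. We may assume that $h_\Psi(\alpha)>0$, since $h_\Psi$ is nonnegative. Let $\mu$ attain $h_\Psi(\alpha)$.

The point $y$ is interior to the convex set $R_p=\{y'\mid(p,y')\in R_\Psi\}\subseteq\mathbb R^d$. Otherwise some nonzero linear functional would attain its maximum over $R_p$ at $y$. The corresponding combination of $f_1,\dots,f_d$ would then satisfy the hypothesis of Theorem 5.4 with this $\mu$. Its integral would be constant, contrary to the choice of the $f_i$.

We claim that $R_\Psi$ contains every $(p',y')\in P\times\mathbb R^d$ sufficiently close to $\alpha$. Since $P$ is a polytope, we can write $p'=(1-\beta)p+\beta p''$ with $p''\in P$ and $0\le\beta=O(|p'-p|)$. Choose $y''$ with $(p'',y'')\in R_\Psi$. As $(p',y')\to\alpha$, the point $y^*=(y'-\beta y'')/(1-\beta)$ tends to $y$, so it eventually lies in $R_p$. Then
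$$(p',y')=(1-\beta)(p,y^*)+\beta(p'',y'')\in R_\Psi.$$

Now let $\alpha_n\to\alpha$ in $R_\Psi$, and fix $0<\delta<1$. The points $\alpha_n'=\alpha+(\alpha_n-\alpha)/\delta$ tend to $\alpha$. For large $n$ they lie in $P\times\mathbb R^d$, again because $P$ is a polytope, and hence in $R_\Psi$. Since $\alpha_n=(1-\delta)\alpha+\delta\alpha_n'$, concavity gives $h_\Psi(\alpha_n)\ge(1-\delta)h_\Psi(\alpha)$ for large $n$. As $\delta$ was arbitrary, this proves lower semicontinuity. □

**Proof of Theorem 5.7.** Let $\mu_0$ be the uniform measure. We first show that $\Phi(\mu_0)$ lies in the relative interior of $R_\Phi$. Let $A$ be an affine function with $A\le0$ on $R_\Phi$ and $A(\Phi(\mu_0))=0$. Apply Lemma C.1 to $\varphi=A\circ\Phi$ on $\mathbf C_m$. The continuous nonnegative function $u\circ\sigma-u-\varphi$ has $\mu_0$-integral 0. Since $\mu_0$ has full support, this function vanishes identically. Thus $A=0$ on all of $R_\Phi$, as required.

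A concave function is continuous on the relative interior of its domain, and $h_\Phi(\Phi(\mu_0))=1$. Hence, for each $s<1$, there is an open neighborhood $O$ of $\mu_0$ in $\mathcal M$ on which $h_\Phi(\Phi(\nu))>s$. On the compact set $K=\mathcal M\setminus O$, the upper semicontinuous function $h$ is strictly less than some constant $\rho<1$. Let $G$ be the finite-state gambler of Lemma 3.1(1) for $K$ and $\rho$.

If $\dim_{\rm H}(X)<s$, then Theorem 5.1 shows that $V(S)$ meets $K$ for every $S\in X$. So $G$ gives $\dim_{\rm FS}(X)\le\rho<1$. If $\dim_{\rm P}(X)<s$, then $V(S)\subseteq K$ for every $S\in X$, and $G$ gives ${\rm Dim}_{\rm FS}(X)\le\rho<1$. □
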